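# Learning-augmented Control without Contraction: No Regret via Shadowing Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for gradient-based online policy selection assume a contractive closed loop. We replace contraction by two properties of a smooth time-varying system: perturbations can be shadowed, and each fixed policy forgets its state in distribution. Both hold for classes of noise-free expanding and Anosov systems with a random initial state, where trajectory gradients grow exponentially. Using first and second derivatives along one trajectory, our algorithm has expected dynamic regret $\tilde O(\sqrt{(1+P)T})$ for convex surrogate costs and comparator path length $P$. It also has a local regret bound without convexity. First derivatives alone do not suffice: even with a scalar state and a scalar parameter, every first-order learner has regret $\Omega(P^{2/5}(T/\log T)^{3/5})$ on some such system, for $1\le P\le T$.

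## 1 MOTIVATION AND BACKGROUND

A learning-augmented controller blends a machine-learned policy with a classical one, and a parameter sets how far each is trusted. The right value drifts with the environment, so it should be tuned while the system runs. Lin et al. [1, 2] do this with Gradient-based Adaptive Policy Selection (GAPS), which differentiates the cost through the one trajectory that the system follows. For convex surrogate costs, GAPS matches the dynamic regret of online gradient descent.

That result rests on *contractive perturbation*: two trajectories under the same policy must approach each other exponentially fast. Related work keeps such a requirement for the policy class [3] or the comparator [4], or else simulates the candidates' trajectories and tracks their average [5]. Yet many closed loops are bounded and have a meaningful average cost without contracting. An oscillator does not correct its phase, and a chaotic loop amplifies small errors. In the chaotic case trajectory derivatives explode, which is a recognized obstacle to policy optimization [6, 7]. This leaves two questions:

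*Can a policy be tuned on a single trajectory, at the regret rate of online gradient descent, when perturbations grow? If so, is the information used by GAPS enough?*

For systems with the shadowing and forgetting properties defined below, the answers are yes, up to logarithms, and no. To our knowledge, these are the first $\sqrt T$ policy regret bound from on-trajectory feedback for noise-free chaotic closed loops, and the first separation of first-order from second-order feedback in online policy selection.

The closest work outside online control is linear response theory. Ruelle [8] differentiated the long-run averages of hyperbolic systems. Least-squares shadowing [9] computes part of this derivative, and Ni [10] and Chandramoorthy and Wang [11] compute all of it using second derivatives. For noisy systems, unstable perturbations can be transferred to the noise [12, 13]. Our gradient formula belongs to this family, written with an ambient divergence as in the mean-force formula of [14].

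Those formulas concern a fixed parameter, and they do not by themselves give regret bounds. In a deterministic system, the learner's parameter depends on the same initial state that determines the whole future. The plant supplies no fresh randomness to make gradient errors average out. Controlling this dependence is the main step in our upper bound.

## 2 PROBLEM SETTING

The state lies in $\mathcal X=\mathbb T^{n_1}\times\mathbb R^{n-n_1}$, where $\mathbb T=\mathbb R/\mathbb Z$. For $0\le t<T$,
$$x_{t+1}=g_t(x_t,u_t,w_t),\qquad u_t=\pi_t(x_t,\theta_t),\qquad c_t=f_t(x_t,u_t).$$
The learner chooses $\theta_t$ in a closed convex set $\Theta\subseteq\mathbb R^d$. All functions are fixed in advance. The vectors $w_{-1},w_0,\dots$ are independent $N(0,I_p)$, and $x_0=\phi_{-1}(w_{-1})$. The system is *noise-free* if every $g_t$ ignores $w_t$, so that only $x_0$ is random. Oblivious adversarial disturbances are part of $g_t$.

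Write $\phi_t(x,w,\theta)=g_t(x,\pi_t(x,\theta),w)$ and $\psi_t(x,\theta)=f_t(x,\pi_t(x,\theta))$. Fix $\varepsilon\in(0,1]$, and let $\Theta^+$ be the open $\varepsilon$-neighborhood of $\Theta$.

**Assumption 2.1.** For $\theta\in\Theta^+$ and all $x,w$, the derivatives of $\phi_t$ of orders 1 to 3 and of $\psi_t$ of orders 0 to 2 are continuous and have operator norm at most $\ell$, where $\ell\ge2$.

After step $t$, a *first-order learner* sees $x_t,w_t,c_t$ and the first derivatives of $g_t,\pi_t,f_t$ at the visited point. GAPS is such a learner. A *second-order learner* also sees the second derivatives there.

The *surrogate cost* $F_t(\theta)$ is the expectation of $c_t$ when $\theta$ is used from time 0. The regret on an interval $I$ against a deterministic sequence $\theta^*$ in $\Theta$ is
$$\mathrm{Reg}_I(\theta^*)=\sum_{t\in I}\big(\mathbb E c_t-F_t(\theta_t^*)\big).$$
The path length of $\theta^*$ is $\sum_t\|\theta^*_t-\theta^*_{t-1}\|$.

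As an example, take $\pi_t=(1-\theta)\pi_t^{\rm classical}+\theta\pi_t^{\rm ML}$ with $\Theta=[0,1]$. Low regret against $\theta=1$ is consistency, and low regret against $\theta=0$ is robustness. Suppose $x_{t+1}=3x_t+u_t$ on $\mathbb T$ and both policies are 1-Lipschitz. Then every closed loop at least doubles infinitesimal errors at each step, so the analysis of GAPS does not apply.

## 3 APPROACH AND CONTRIBUTIONS

### 3.1 Shadowing and Forgetting

A parameter sequence in $\Theta^+$ is *slow* if consecutive terms differ by at most $\varepsilon$. A *path* is a trajectory generated by a slow sequence and any values of the $w_r$. It may contain one *kick*, meaning a displacement of the state by at most $\varepsilon$. Let $X$ be the set of all states on paths.

Along a path, put $A_r=\partial_x\phi_r$ and $\Sigma_r=\partial_w\phi_r$, with $A_{-1}=0$. Consider the linear equations
$$v_{r+1}=A_rv_r+\Sigma_ra_r+b_r.\tag{1}$$
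Norms of sequences are Euclidean.

**Definition 3.1 (Shadowing perturbation).** There are $K,M\ge1$ such that, for every path, every $t$ and every $b$:

1. Equations (1) for $0\le r<t$ have a solution with $\|(v,a)\|\le K\|b\|$.
2. Equations (1) for $-1\le r<t$ have a solution with $\|(v,a)\|\le M\|b\|$.

Contraction says that the response to a perturbation $b$ stays small. Shadowing asks only that it can be kept small by adjusting the initial state and the noise. The constant $M$ reflects how much initial randomness is available, and only $\log M$ enters our bounds.

Let $\zeta$ be an independent random vector with a fixed smooth density supported in the unit ball. Let $x_{t|s}^\theta(x)$ be the state at time $t$ when the constant parameter $\theta$ is run from $x_s=x$.

**Definition 3.2 (Forgetting).** There are $C\ge1$ and $\rho\in(0,1)$ such that
$$\big|\mathbb E h(x^\theta_{t|s}(x+\sigma\zeta))-\mathbb E h(x^\theta_{t|s}(x'+\sigma\zeta))\big|\le C\sigma^{-1}\rho^{t-s}$$
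for all $\theta\in\Theta$, $s\le t$, $x,x'\in X$, $\sigma\in(0,\varepsilon]$, and $C^1$ functions $h$ with $|h|,\|\nabla h\|\le1$.

This requires slightly blurred *distributions* to merge. Individual trajectories may separate.

**Proposition 3.3.** Under Assumption 2.1, both properties hold in each of the following cases, with constants independent of $T$.

**(a) Contractive loops.** The system is noise-free and $X$ is bounded. Every slow sequence satisfies $\|x_t-x'_t\|\le C_0\rho^{t-s}\|x_s-x'_s\|$ for $x_s,x_s'$ in an open set containing the closed $\varepsilon$-neighborhood of $X$.

**(b) Expanding maps, solenoids and noisy oscillators.** The state is $(x^{(1)},x^{(2)})\in\mathbb T^k\times\mathbb R^{n-k}$, with $p=k$ and
$$x^{(1)}_{t+1}=\phi^{(1)}_t(x^{(1)}_t,\theta_t)+\varsigma w_t,\qquad x^{(2)}_{t+1}=\phi^{(2)}_t(x_t,\theta_t).$$
The map $\phi_t^{(2)}$ is $\mu$-Lipschitz in $x^{(2)}$, with $\mu<1$, and is bounded by $\ell$ at $x^{(2)}=0$. Initially $x_0^{(2)}=0$ and $\|(\partial x_0^{(1)}/\partial w_{-1})^{-1}\|\le1/\sigma_0$. Either $\|(\partial\phi^{(1)}_t/\partial x^{(1)})^{-1}\|\le\mu$ everywhere, with $\varsigma=0$ allowed, or $\varsigma>0$.

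**(c) Anosov loops.** The set $\Theta$ is compact, and $\bar\phi(\cdot,\theta)$ is a smooth family of transitive Anosov diffeomorphisms of $\mathbb T^n$, defined for $\theta$ near $\Theta$. The system is noise-free, with $x_0=\bar x+\sigma_0w_{-1}$. Both $\varepsilon$ and $\sup_{t,\theta\in\Theta^+}\|\phi_t(\cdot,\theta)-\bar\phi(\cdot,\theta)\|_{C^4}$ are below a threshold depending on $\bar\phi$.

In (b) and (c), only $M=O(1/\sigma_0)$ depends on the initial spread $\sigma_0\in(0,1]$.

The proof is in Appendix C.

### 3.2 The Algorithm

Fix a window $[s,t]$. Treat $y=(x_{s:t},w_{s:t-1})$ as free variables that need not form a trajectory. Let $L=L(y)$ be the linear operator
$$L(v,a)=(v_{r+1}-A_rv_r-\Sigma_ra_r)_{s\le r<t},\qquad L^+=L^\top(LL^\top)^{-1}.$$
The algorithm uses $s=t-2B$ for a buffer length $B$. For $e\in\mathbb R^d$, set $b_r=\partial_\theta\phi_r\,e$ when $r\ge t-B$, and $b_r=0$ otherwise. Let $Z=(v,a)=L^+b$, and define $G_t\in\mathbb R^d$ by
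$$\langle G_t,e\rangle=\partial_\theta\psi_t\,e+\partial_x\psi_t\,v_t+\psi_t\,\big(\operatorname{div}_yZ-\langle a,w\rangle\big).\tag{2}$$
The divergence is $\sum_i(\partial_iZ)_i$, where $\partial_i=\partial/\partial y_i$ and
$$\partial_iZ=L^+\big(\partial_ib-(\partial_iL)Z\big)+(I-L^+L)(\partial_iL)^\top(LL^\top)^{-1}b.$$
Given the first and second closed-loop derivatives at the visited points, computing $G_t$ takes $d\cdot\mathrm{poly}(n,p,B)$ operations.

**Algorithm 1: Shadowing-based Adaptive Policy Selection (SAPS)**

**Require:** step size $\eta$, buffer $B$, delay $D$, radius $R$, and $\theta_0\in\Theta$. Set $\hat Y_r=0$ for $r<0$.

**For** $t=0,\dots,T-1$:

1. Apply $u_t=\pi_t(x_t,\theta_t)$.
2. Compute $G_t$ by (2), or set $G_t=0$ if $t<2B$.
3. Draw $\xi_t\sim N(0,I_d/d)$. Set $Y_t=G_t+\xi_t$ and $\hat Y_t=Y_t\min\{1,R/\|Y_t\|\}$.
4. Update $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\hat Y_{t-D})$.

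The noise $\xi_t$ limits how precisely the parameters can encode the state. The delay gives the dynamics time to make that limited information useless.

### 3.3 Regret Bounds

Theorems 3.4–3.6 assume Assumption 2.1, shadowing and forgetting. The notation $\tilde O$ hides a polynomial in $n,p,\ell,K,1/\varepsilon,1/(1-\rho)$ and $\log(TdMC)$. Appendix A chooses $B,D,R=\tilde O(1)$ from these constants. We require $\eta\le\eta_0:=\varepsilon/(R(D+1))$.

Let $\mathcal F_t=\sigma(Y_0,\dots,Y_{t-D-1})$, which determines $\theta_{0:t}$. The first result says that SAPS acts like stochastic gradient descent on the surrogate costs, even on a deterministic plant.

**Theorem 3.4 (Approximation).** For $t\ge D$,
$$\big|\mathbb Ec_t-\mathbb EF_t(\theta_t)\big|+\mathbb E\big\|\mathbb E[\hat Y_t\mid\mathcal F_t]-\nabla F_t(\theta_t)\big\|=\tilde O(\eta+1/T).$$

**Theorem 3.5 (Convex surrogates).** Suppose each $F_t$ is convex and $\operatorname{diam}\Theta\le\Delta$, with $\Delta\ge1$. For every interval $I$ and every $\theta^*$ of path length at most $P$,
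$$\mathrm{Reg}_I(\theta^*)=\tilde O\Big(\frac{\Delta^2+\Delta P}{\eta}+\Delta(\eta T+1)\Big).$$
For constant $\Delta$ and $\eta=\eta_0\min\{1,\sqrt{(1+P)/T}\}$, this is $\tilde O(\sqrt{(1+P)T})$. If $\theta^*$ is slow, the same bound holds against its true expected cost.

This rate is optimal up to logarithms, even without dynamics [16].

**Theorem 3.6 (Nonconvex surrogates).** Let $\Theta=\mathbb R^d$ and $V\ge\sum_{t=D}^{T-2}\sup_\theta|F_{t+1}(\theta)-F_t(\theta)|$. With $\eta=\eta_0\min\{1,\sqrt{(1+V)/T}\}$,
$$\sum_{t=D}^{T-1}\mathbb E\|\nabla F_t(\theta_t)\|^2=\tilde O\big(\sqrt{(1+V)T}\big).$$
If the closed loop and cost are time-invariant, one may take $V=1$.

These are the rates of [2], up to logarithms. We prove the three theorems in Appendices A and B.

### 3.4 First Derivatives Are Not Enough

**Theorem 3.7.** There is an absolute $c>0$ such that the following holds for all large $T$ and every randomized first-order learner. In each case below there is a noise-free expanding system on $\mathbb T$ with convex surrogates. It satisfies Assumption 2.1, shadowing and forgetting with absolute constants.

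1. Let $\Theta=[-1,1]$ and $1\le P\le T$. The regret over the whole horizon against some sequence of path length at most $P$ is at least $cP^{2/5}(T/\log T)^{3/5}$.
2. Let $\Theta$ be the unit ball in a suitable dimension $d=O(T^{1/4})$. The regret over the whole horizon against some constant parameter is at least $c(T/\log T)^{5/8}$.

On these systems SAPS has regret $\tilde O(\sqrt{PT})$ and $\tilde O(\sqrt T)$, respectively. Hence no truncation, clipping or other processing of the Jacobians can extend the guarantee of GAPS to this class. The proof is in Appendix D.

Our results have limits. The upper bounds hold in expectation, and shadowing must be uniform, so nonuniformly hyperbolic systems are not covered. Global regret still requires convex surrogates. We do not know whether the exponents in Theorem 3.7 are tight.

## A PROOF OF THEOREM 3.4

Put $Q=2Tdnp\ell KMC/\varepsilon$, $\kappa=1/(8\ell K^2)$ and $\tau=Q^{-c_0}$, where $c_0$ is a large absolute constant. Let $B$ and then $D$ be the least integers with
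$$\max\{\rho^B,e^{-\kappa B}\}\le\tau^4,\qquad \rho^{D-3B}\ell^{14B}\le\tau^4.$$
We may assume $D<T$, since otherwise the theorems are trivial.

The symbol $\mathfrak m$ denotes any $\tilde O(1)$ quantity. In $Q^c$, the exponent is absolute and independent of $c_0$. Both may change from line to line. We choose $c_0$ so that every term $Q^c\tau$ is at most $1/T$.

Until Section A.3, all parameter sequences are deterministic.

### A.1 Differentiating expectations

A *window field* on $[s,t]$, with $0\le s\le t-B$, is a field $Z=L^+b$ where $b_r=0$ for $r<s+B$ and $b_r=\partial_\theta\phi_r\,e_r$ for $r\ge s+B$, with fixed $\|e_r\|\le1$.

**Lemma A.1.** At any point of a path, a window field and its first two derivatives in $(y,\theta_{s:t})$ are bounded by $\mathrm{poly}(\ell,K,t-s)$. Moreover, $\|v_s\|+\|\nabla_yv_s\|\le Q^c\tau$.

*Proof.* Restricting the solutions in Definition 3.1 to the window shows that $H=LL^\top$ satisfies $\|H^{-1}\|\le K^2$. The operator $L$ and its first two derivatives have norm at most $3\ell$. For $b$ the corresponding bound is $\ell\sqrt{t-s}$. Differentiating $Z=L^\top H^{-1}b$ gives the first claim.

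For the second, we use the Combes–Thomas argument [18]. Let $W=\operatorname{diag}_r(e^{\kappa(s+B-r)_+})$. The matrix $H$ is block tridiagonal, with off-diagonal blocks of norm at most $\ell$. Therefore
$$\|WHW^{-1}-H\|\le2\ell(e^\kappa-1)\le\tfrac1{2K^2},\qquad\|WH^{-1}W^{-1}\|\le2K^2.$$
Let $\lambda=H^{-1}b$, so that $\partial\lambda=H^{-1}(\partial b-(\partial H)\lambda)$. We have $Wb=b$ and $W\partial b=\partial b$, and $\partial H$ is block tridiagonal. Hence $\|W\lambda\|+\|W\partial\lambda\|\le Q^c$. The claim follows from $v_s=-A_s^\top\lambda_s$ and $e^{-\kappa B}\le\tau$. ∎

In particular, for a unit vector $e$, the function $\langle G_t,e\rangle$ and its gradient in $(y,\theta)$ are bounded by
$$\mathfrak m(1+\|w_{t-2B:t-1}\|)\ \text{ on paths},\qquad Q^c\ell^{12B}(1+\|w_{t-2B:t-1}\|)\ \text{ everywhere}.\tag{3}$$
For the second bound, solving (1) forward gives $\|H^{-1}\|\le\ell^{4B}$ at every $y$, and at most three factors $H^{-1}$ occur. By (3) and Gaussian concentration, we can fix $R=\mathfrak m$ so that $\mathbb E\|Y_t-\hat Y_t\|\le1/T$.

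From now on, $y=(x_{0:t},w_{-1:t-1})$ is the whole history. Let $\mathcal L$ be the analogue of $L$ with rows $-1\le r<t$. It has a bounded right inverse everywhere, and $\|\mathcal L^+\|\le M$ on paths.

We consider one-parameter families of two kinds:

- Parameters $\theta_r+\alpha e_r$, with $\|e_r\|\le1$. Here $b_r=\partial_\theta\phi_r\,e_r$.
- A kick $\alpha\zeta$ at time $s$, with $\zeta$ fixed. Here $b_{s-1}=\zeta$ and the other $b_r$ vanish.

Call a $C^1$ function *tame* if it and its gradient are bounded by a polynomial in $\|w\|$. All the functions and fields used below are tame.

**Lemma A.2.** Let $\Psi(y,\alpha)$ and $Z=(v,a)$ be tame, with $\mathcal LZ=b$ at every $y$. Then
$$\frac d{d\alpha}\mathbb E\Psi=\mathbb E\big[\partial_\alpha\Psi+\nabla_y\Psi\cdot Z+\Psi(\operatorname{div}_yZ-\langle a,w\rangle)\big].\tag{4}$$

*Proof.* Lift the states to $\mathbb R^n$. Let $z_r$ be the residual $x_{r+1}-\phi_r(x_r,w_r,\theta_r)$, minus the kick if there is one. The map $y\mapsto(z,w)$ is triangular with unit diagonal, so it is a volume-preserving diffeomorphism. The trajectory $y(w,\alpha)$ is the slice $z=0$.

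This map carries $Z$ to $(b,a)$. Since $b_r$ depends only on $w$ and $z_{<r}$, we have $\operatorname{div}_zb=0$. Thus $\operatorname{div}_yZ=\operatorname{div}_wa$, with the latter computed along the slice.

The map carries $\partial_\alpha y$ to $(b,0)$, so $\partial_\alpha y=Z-(\partial_wy)a$. Consequently,
$$\frac d{d\alpha}\Psi(y(w,\alpha),\alpha)=\partial_\alpha\Psi+\nabla_y\Psi\cdot Z-a\cdot\nabla_w\big[\Psi(y(w,\alpha),\alpha)\big].$$
Take expectations and apply Gaussian integration by parts to the last term. ∎

We use (4) in two ways, always at values of $\alpha$ that generate paths. Write
$$\mathcal N(\Psi)=\mathbb E\big[(1+\|w\|)(|\Psi|+\|\nabla_{y,\alpha}\Psi\|)\big].$$

*Crude form.* Taking $Z=\mathcal L^+b$ gives
$$\Big|\frac d{d\alpha}\mathbb E\Psi\Big|\le Q^c\mathcal N(\Psi),\qquad\Big|\frac{d^2}{d\alpha^2}\mathbb Ec_t\Big|\le Q^c.\tag{5}$$
The second bound is the first one applied to the integrand of (4) with $\Psi=c_t$.

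*Window form.* Suppose only the parameters at times $r\ge s+B$ move. The window field, extended by zero, solves $\mathcal LZ=b$ except for a residual $v_s$ in row $s-1$. Subtract $\mathcal L^+$ applied to this residual. By Lemma A.1, this correction and its divergence are at most $Q^c\tau$ on paths. So (4) holds for the window field itself, with error at most $Q^c\tau\mathcal N(\Psi)$.

### A.2 Reweighting the past

Let $\Psi$ be $c_t$ or $\langle G_t,e\rangle$, with $\|e\|=1$. Let $\bar\Psi(\theta')$ be its expectation under the constant parameter $\theta'\in\Theta$, and define $\bar G_t(\theta')$ likewise.

A *weight before $s$* is a tame function $q\ge0$ of $(x_r,w_r)_{r<s}$. Put
$$[q]=\mathbb E\big[(1+\|w\|)^2(q+\|\nabla q\|)\big].$$
Kicks and parameter changes at times $r\ge s$ affect neither $\mathbb Eq$ nor $[q]$. By (3), $\mathcal N(q\Psi)\le Q^c[q]$.

**Lemma A.3.** Suppose a slow sequence equals $\theta'$ from time $s$ on, and $q$ is a weight before $s$. Assume that $t-s\ge D-B$, or that $\Psi=c_t$ and $t-s\ge B$. Then
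$$\big|\mathbb E\,q(\Psi-\bar\Psi(\theta'))\big|\le Q^c\tau^2[q].$$

*Proof.* Kick $x_s$ by $\sigma\zeta$, with $\sigma=\tau^2$, both in the given system and in the system that always uses $\theta'$. By (5), applied conditionally on $\zeta$, this changes $\mathbb Eq\Psi$ and $\bar\Psi(\theta')\mathbb Eq$ by at most $Q^c\sigma[q]$.

Let $t'=t$ if $\Psi=c_t$, and $t'=t-2B$ otherwise. Let $h(x)$ be the expectation of $\Psi$ when $\theta'$ is run from $x_{t'}=x$. Its $C^1$ norm is at most $Q^c$ in the first case. By (3) and the chain rule, it is at most $Q^c\ell^{14B}$ in the second.

The variables $w_{<s}$ determine $q$ and the state $x_s\in X$ before the kick. Given them, the expectation of $\Psi$ is $\mathbb Eh(x^{\theta'}_{t'|s}(x_s+\sigma\zeta))$. By forgetting and the choice of $B$ and $D$, this quantity varies by at most $Q^c\sigma^{-1}\tau^4=Q^c\tau^2$ over $x_s\in X$. The expectation in the kicked constant system is an average of the same quantities. Combining the errors proves the claim. ∎

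**Lemma A.4.** Let $s=t-D\ge0$, and let $q$ be a weight before $s$. For a slow sequence with $\delta:=\max_{s\le r\le t}\|\theta_r-\theta'\|\le\varepsilon$,
$$\big|\mathbb E\,q(\Psi-\bar\Psi(\theta'))\big|\le\mathfrak m\delta\,\mathbb Eq+Q^c\tau[q].$$

*Proof.* By Lemma A.3 we may assume $\delta>0$. For $r\ge s+B$, move $\theta_r$ along $e_r=(\theta'-\theta_r)/\delta$, with $\alpha\in[0,\delta]$. All intermediate sequences are slow, by convexity of the norm.

Apply the window form on $[s,t]$ to $q\Psi$. The window field has no component in the variables of $q$. By Lemma A.1 and (3), the integrand of (4) is therefore at most $\mathfrak m\,q\,(1+\|w_{s:t-1}\|)^2$ in absolute value. Since $w_{s:t-1}$ is independent of $q$, the total change in $\mathbb Eq\Psi$ is at most $\mathfrak m\delta\,\mathbb Eq+Q^c\tau[q]$.

At $\alpha=\delta$, Lemma A.3 applies from time $s+B$. ∎

**Lemma A.5.** For $t\ge D$ and $\theta\in\Theta$, we have $\|\bar G_t(\theta)-\nabla F_t(\theta)\|\le Q^c\tau$. Consequently $\|\nabla F_t(\theta)\|\le\mathfrak m$, and for $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\varepsilon$,
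$$\|\nabla F_t(\theta)-\nabla F_t(\theta')\|\le\mathfrak m\|\theta-\theta'\|+1/T.\tag{6}$$

*Proof.* Fix a unit vector $e$. Let $J(\alpha,\beta)=\mathbb Ec_t$ when the parameter is $\theta+\alpha e$ before time $t-B$ and $\theta+\beta e$ from then on. Then $\langle\nabla F_t(\theta),e\rangle=(\partial_\alpha J+\partial_\beta J)(0,0)$.

The window form gives $|\partial_\beta J(0,0)-\langle\bar G_t(\theta),e\rangle|\le Q^c\tau$. Lemma A.3 with $q=1$ gives $|J(\tau,0)-J(0,0)|\le Q^c\tau^2$, and (5) gives $|\partial_\alpha^2J|\le Q^c$. By Taylor's theorem, $|\partial_\alpha J(0,0)|\le Q^c\tau$. This proves the first claim.

The other two follow from (3) and from Lemma A.4 with $q=1$ and a constant sequence. ∎

### A.3 Closing the loop

Now let SAPS choose the parameters. We condition on its noisy record and use the regularity of the resulting posterior, an idea familiar from the filtering of expanding maps [15].

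Put $s=t-D$ and $\mathbf Y=(Y_0,\dots,Y_{s-1})$. Each value of $\mathbf Y$ determines a slow sequence $\theta_{0:t}(\mathbf Y)$. Write $\mathbb E^{\mathbf Y}$ for expectation over $w$ when this sequence is applied as a deterministic input. With $\nu$ the density of $N(0,I_d/d)$, define
$$q_{\mathbf Y}(y)=\prod_{r<s}\nu\big(Y_r-G_r(y,\theta(\mathbf Y))\big).$$
This is a weight before $s$. Evaluated on the trajectory, it is the conditional density of $\mathbf Y$ given $w$. So $\mathbf Y$ has density $\mathbb E^{\mathbf Y}q_{\mathbf Y}$, and
$$\mathbb E[\Psi\mid\mathbf Y]=\mathbb E^{\mathbf Y}[q_{\mathbf Y}\Psi]\big/\mathbb E^{\mathbf Y}q_{\mathbf Y}.$$

On paths, (3) gives $\|\nabla q_{\mathbf Y}\|\le Q^cq_{\mathbf Y}(1+\|w\|)\sum_{r<s}\|Y_r-G_r\|$. Integrating over $\mathbf Y$ recovers the true joint law, under which $Y_r-G_r=\xi_r$. Thus
$$\int[q_{\mathbf Y}]\,d\mathbf Y\le Q^c\,\mathbb E\Big[(1+\|w\|)^3\Big(1+\sum_{r<s}\|\xi_r\|\Big)\Big]\le Q^c.$$

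For each $\mathbf Y$, apply Lemma A.4 with $\theta'=\theta_t(\mathbf Y)$ and $\delta\le\eta RD$. Take the supremum over unit vectors $e$, and then integrate:
$$\mathbb E\big\|\mathbb E[G_t\mid\mathcal F_t]-\bar G_t(\theta_t)\big\|=\int\big\|\mathbb E^{\mathbf Y}q_{\mathbf Y}(G_t-\bar G_t(\theta_t))\big\|\,d\mathbf Y\le\mathfrak m\eta+Q^c\tau.$$
The same argument with $\Psi=c_t$ bounds $|\mathbb Ec_t-\mathbb EF_t(\theta_t)|$. Lemma A.5 and the choice of $R$ complete the proof. ∎

## B PROOFS OF THEOREMS 3.5 AND 3.6

Let $\beta=\mathfrak m(\eta+1/T)$ be the error in Theorem 3.4. Put $\vartheta_t=\theta_{t+D}$, continuing the updates past the horizon. Then
$$\vartheta_{t+1}=\Pi_\Theta(\vartheta_t-\eta\hat Y_t),\qquad\|\vartheta_t-\theta_t\|\le\eta RD.$$

**Convex case.** The times $t<D$ contribute at most $2\ell D$. For $t\ge D$, convexity and Theorem 3.4 give
$$\mathbb Ec_t-F_t(\theta_t^*)\le\mathbb E\langle\hat Y_t,\vartheta_t-\theta_t^*\rangle+\eta R^2D+(1+\Delta)\beta.$$
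As in [19],
$$2\eta\langle\hat Y_t,\vartheta_t-\theta^*_t\rangle\le\|\vartheta_t-\theta_t^*\|^2-\|\vartheta_{t+1}-\theta_t^*\|^2+\eta^2R^2.$$
Over any interval, the differences of squares sum to at most $\Delta^2+2\Delta P$. This proves the general bound. The tuned rate follows, using the trivial bound $2\ell T$ when $1+P>T$.

Now let $\theta^*$ be slow, and put $\delta_t=\max_{t-D\le r\le t}\|\theta_r^*-\theta_t^*\|$. Its true expected stage cost is within $\mathfrak m\delta_t+1/T$ of $F_t(\theta_t^*)$. This follows from Lemma A.4 if $\delta_t\le\varepsilon$, and from $|c_t|\le\ell$ otherwise. Since $\sum_t\delta_t\le DP$, the last claim follows. ∎

**Nonconvex case.** The segment from $\vartheta_t$ to $\vartheta_{t+1}$ lies within $\eta R(D+1)\le\varepsilon$ of $\theta_t$. By (6),
$$F_t(\vartheta_{t+1})\le F_t(\vartheta_t)-\eta\langle\nabla F_t(\theta_t),\hat Y_t\rangle+\mathfrak m\eta(\eta+1/T).$$
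Theorem 3.4 and $\|\nabla F_t\|\le\mathfrak m$ give $\mathbb E\langle\nabla F_t(\theta_t),\hat Y_t\rangle\ge\mathbb E\|\nabla F_t(\theta_t)\|^2-\mathfrak m\beta$. Summing over $t$,
$$\sum_{t\ge D}\mathbb E\|\nabla F_t(\theta_t)\|^2\le(2\ell+V)/\eta+\mathfrak m(\eta T+1).$$
This gives the rate, using the trivial bound $\mathfrak mT$ when $1+V>T$.

In the time-invariant case, insert the kick of Lemma A.3 at time $t-B$ for $F_t$ and at time $t+1-B$ for $F_{t+1}$. The same $B$-step dynamics follows both kicks. That proof then gives $|F_{t+1}-F_t|\le Q^c\tau^2\le1/T$, so $V=1$ is valid. ∎

## C PROOF OF PROPOSITION 3.3

**(a)** A product of $j$ consecutive Jacobians has norm at most $C_0\rho^j$, or $C_0^2\rho^j$ if it crosses the kick. Solving (1) forward with $a=0$ gives $K=M=C_0^2/(1-\rho)$, by Young's inequality. Using the same $\zeta$ for both initial states gives forgetting with $C=\max\{1,C_0\operatorname{diam}X\}$.

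**(b)** *Shadowing.* In the expanding case, set $a_r=0$ for $r\ge0$ and solve the first block of (1) backward from $v_t^{(1)}=0$. In the noisy case, set $v^{(1)}=0$ and $a_r=-b_r^{(1)}/\varsigma$. Then solve the second block forward from $v_0^{(2)}=b_{-1}^{(2)}$. The recursions contract by $\mu$, so $K=O(1)$. Choosing $a_{-1}$ to satisfy the remaining equation gives $M=O(1/\sigma_0)$.

*Forgetting.* We claim that after $j$ steps the two laws of $x^{(1)}$ are within $O(\sigma^{-1}\rho_1^j)$ in total variation, for some $\rho_1<1$. Given the claim, couple these coordinates halfway between $s$ and $t$, and use the same noise afterwards. The coordinates $x^{(2)}$ are bounded and then merge at rate $\mu$, which gives forgetting.

In the noisy case, the transition density of $x^{(1)}$ is bounded below, so the claim follows from Doeblin's condition.

In the expanding case, condition on the noise and argue as in [20]. By the change-of-variables formula, a density whose logarithm is $A$-Lipschitz is mapped to one whose logarithm is $(\mu A+k\ell)$-Lipschitz. Let $\mathcal D$ be the class of densities with constant $A_*=2k\ell/(1-\mu)$. Their images have constant $A_*-k\ell$ and are uniformly bounded below. So each image equals $\gamma+(1-\gamma)\varrho$ for some $\varrho\in\mathcal D$ and a fixed $\gamma>0$. By induction, two members of $\mathcal D$ are within $(1-\gamma)^j$ in total variation after $j$ steps.

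The difference of the two blurred densities has mean zero and $C^1$ norm $O(\sigma^{-k-1})$. It is therefore $O(\sigma^{-k-1})$ times a difference of members of $\mathcal D$, and the distance after $j$ steps is $O(\sigma^{-k-1}(1-\gamma)^j)$. The distance is also at most 1, so taking the $(k+1)$-th root proves the claim.

**(c)** *Shadowing.* The stable and unstable projections $P^{\rm s},P^{\rm u}$ of $\bar\phi$ are continuous in $(x,\theta)$, and adapted norms can be chosen continuously [21]. Along a path, put
$$\tilde A_r=\sum_{i\in\{{\rm s},{\rm u}\}}P^i(x_{r+1},\theta_{r+1})\,A_r\,P^i(x_r,\theta_r).$$
For a small threshold, $\tilde A_r$ uniformly contracts the stable spaces and expands the unstable spaces in the adapted norms. Solve the stable part of (1) forward and the unstable part backward. This gives a right inverse of some norm $K_0$ for the system with $\tilde A_r$ in place of $A_r$.

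As the threshold tends to zero, so does $\sup_r\|A_r-\tilde A_r\|$, while $K_0$ stays bounded. A Neumann series gives $K=2K_0$. Choosing $a_{-1}$ gives $M=O(1/\sigma_0)$.

*Forgetting.* We use the following result [22, equations (3)–(5) and (10)]. Each smooth transitive Anosov diffeomorphism has a $C^4$ neighborhood and constants $C_1$ and $\rho_1<1$ such that
$$\Big|\int(h\circ S_j\circ\dots\circ S_1)\,\varrho\,dx\Big|\le C_1\rho_1^j\|h\|_{C^1}\|\varrho\|_{C^1}$$
for all maps $S_i$ in the neighborhood and all smooth $\varrho$ of mean zero. Finitely many such neighborhoods cover the compact family. Apply the bound to the difference of the blurred densities, and take the $(n+1)$-th root as in (b). ∎

## D PROOF OF THEOREM 3.7

We hide the effect of the control in a fine ripple, which the expanding dynamics later magnifies. First derivatives then reveal no more than noisy cost values would. The remaining argument is a bandit lower bound. The scaling in part 1 is the one known for nonstationary bandit convex optimization [17].

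Throughout, $u_t=\theta_t$ and $\varepsilon=1$. Take $x_0=\int_0^{w_{-1}}\sum_{j\in\mathbb Z}\varphi(r+j)\,dr \bmod 1$, where $\varphi$ is the standard Gaussian density. This state is uniform on $\mathbb T$. Its derivatives in $w_{-1}$ are bounded, and the first is bounded below.

### D.1 One period

Let $\Lambda=2^m$. A *signal* is a $C^3$ function $\omega$ on $(-2,2)$ with $|\omega^{(j)}|\le\Lambda^{j-2}/4$ for $0\le j\le3$. Draw the following independent *masks*:

- $U$ and $U'$, uniform on $[0,1)$;
- $N$, with a fixed smooth density $p_2$ supported in $[-1,1]$;
- $(a_1,a_2)$, with a fixed smooth rotation-invariant density supported in the disc of radius $1/8$.

Define
$$k(y)=\frac y2+\frac{a_1\sin\pi y-a_2\cos\pi y}\pi,\qquad\Gamma(x)=k^{-1}(x+U').$$
We have $k(y+2)=k(y)+1$, $k'\in[3/8,5/8]$, and $k'(y)+k'(y+1)=1$. So $\Gamma$ is an expanding circle map of degree two that preserves the uniform distribution.

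A *period* has $m+2$ steps. The first step maps the state $x$, under a scalar input $u$, to the solution $z$ of
$$z+\omega(u)\frac{\sin2\pi\Lambda z}{2\pi\Lambda}=\Gamma(x)+U+Nu.\tag{7}$$
The other $m+1$ steps ignore the input and double the state. At the last step the state is $\Lambda z$, and we levy the *charge* $2\cos(2\pi x_t)$. Each period has fresh masks. Steps after the last full period double the state at no cost.

Put $\varrho(z)=1+\omega(u)\cos2\pi\Lambda z\in[3/4,5/4]$. The map (7) has slope $\Gamma'(x)/\varrho(z)\ge32/25$. The ripple's derivative of order $i$ in $z$ and $j$ in $u$ is $O(\Lambda^{i+j-3})$. Hence every realization satisfies Assumption 2.1 and Proposition 3.3(b) with absolute constants.

**Lemma D.1.**

1. Fix the masks and $u$, and let $x$ be uniform. The expected charge is $\omega(u)$, and the next period starts from a uniform state.
2. Fix $x$ and $u$, and let the masks be random. The expected charge is again $\omega(u)$. The densities $p_\pm$ of the period's first-order observations under the signals $\pm\omega$ satisfy
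$$\int(\sqrt{p_+}-\sqrt{p_-})^2=O\big(\omega(u)^2+\omega'(u)^2/\Lambda^2\big).$$

*Proof.* In both cases the right side of (7) is uniform modulo 1, so $z$ has density $\varrho$. This gives the expected charge. The Fourier coefficients of $\varrho$ at nonzero multiples of $2\Lambda$ vanish, so $2\Lambda z$ is uniform.

For the last claim, let $S=1/\Gamma'(x)$. Given $(a_1,a_2)$, the point $\Gamma(x)\bmod2$ has density $k'$ on $[0,2)$. By rotation invariance, $S$ has density $p_1(S)=2S\,\tilde p(S-\frac12)$, where $\tilde p$ is the density of $a_1$. Because of $U$, the variables $z,S,N$ are independent.

Given the learner's own choices, all observations in the period are functions of
$$z,\qquad o_1=\frac1{\partial z/\partial x}=\varrho S,\qquad o_2=\frac{\partial z}{\partial u}=\frac{N-\gamma}\varrho,$$
where $\gamma=\omega'(u)\sin(2\pi\Lambda z)/(2\pi\Lambda)$. Their joint density is $\varrho\,p_1(o_1/\varrho)\,p_2(\varrho o_2+\gamma)$, and it has uniformly bounded support.

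A smooth compactly supported density $f$ satisfies $f'^2\le2\|f''\|_\infty f$, so $\sqrt f$ is Lipschitz. The square root of the joint density is therefore Lipschitz in $(\varrho,\gamma)$. Reversing the sign of $\omega$ moves $\varrho$ by at most $2|\omega(u)|$ and $\gamma$ by at most $|\omega'(u)|/\Lambda$. ∎

Now let the signal be $\chi\omega$ for an unknown sign $\chi$. Let $\bar\chi=2\alpha-1$ be its posterior mean before the period, and $\bar\chi'$ its posterior mean afterwards. By Bayes' rule and Lemma D.1, conditionally on the past,
$$\mathbb E(\bar\chi'-\bar\chi)^2=\int\frac{4\alpha^2(1-\alpha)^2(p_+-p_-)^2}{\alpha p_++(1-\alpha)p_-}\le\int\frac{(p_+-p_-)^2}{p_++p_-}=O\Big(\omega(u)^2+\frac{\omega'(u)^2}{\Lambda^2}\Big).\tag{8}$$
Posterior means form a martingale, so these squared increments add across periods.

It suffices to bound the regret on average over signs and masks. Some realization then attains the bound, and each realization is a noise-free system fixed in advance.

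### D.2 A scalar parameter

Let $h=1/\Lambda$ and $\omega(u)=-\frac14h^2\sin(u/h)$. Group the periods into blocks of $\lfloor c_1h^{-4}\rfloor$, and use the signal $\chi\omega$ with an independent uniform sign in each block. Add the control cost $u_t^2$ at the first and last step of each period. By Lemma D.1, each surrogate is $0$, $\theta^2$ or $\theta^2+\chi\omega(\theta)$. All three are convex.

Each increment in (8) is $O(h^4)$. For a small absolute $c_1$, we thus have $\mathbb E\bar\chi^2\le1/4$ throughout each block. Since $|\omega(u)|\le h|u|/4$, the learner's expected cost in a period is at least
$$\mathbb E[u^2+\bar\chi\omega(u)]\ge-\frac{h^2}{64}\,\mathbb E\bar\chi^2\ge-\frac{h^2}{256}.$$
The comparator $\theta^*=\chi h/16$ pays $h^2/128-\frac14h^2\sin\frac1{16}\le-h^2/130$ per period. The total regret is therefore $\Omega(h^2T/m)$.

Fix an absolute $m_0$ so that blocks are nonempty for $m\ge m_0$. The comparator moves by at most $h/8$ between blocks, so its path length is at most $c_2h^5T/m$ for an absolute $c_2$. Choose the least $m\ge m_0$ for which this is at most $P$. Then $m=O(\log T)$. Also $h^5=\Omega(Pm/T)$, by minimality if $m>m_0$ and by $P\le T$ otherwise. The regret is $\Omega(P^{2/5}(T/m)^{3/5})$, which proves part 1.

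### D.3 A constant comparator

Let $d=\Lambda^2$, and draw one uniform vector $\chi\in\{\pm1\}^d$. Each period draws an independent uniform coordinate $i$, which we reveal after its first step. That step uses the $i$-th coordinate of the control as its input $u$, with the signal $\chi_iu/(8\Lambda^2)$. There is no control cost, so the surrogates are linear. The comparator $-\chi/\sqrt d$ pays $-1/(8\Lambda^3)$ per period.

The posterior of $\chi$ remains a product distribution, and a period updates only coordinate $i$. Averaging (8) over $i$ and using $\|\theta_t\|\le1$, each period increases $\mathbb E\|\bar\chi\|^2$ by
$$O(\Lambda^{-4}/d+\Lambda^{-6})=O(\Lambda^{-6}).$$
Choose the least $m$ with $T/(m+2)\le c_3\Lambda^8$, for a small absolute $c_3$. Then $\mathbb E\|\bar\chi\|^2\le d/4$ at all times. The learner's expected cost per period is
$$\frac{\mathbb E\langle\bar\chi,\theta_t\rangle}{8\Lambda^2d}\ge-\frac1{16\Lambda^3}.$$
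The number of periods and $\Lambda^8$ are both of order $T/\log T$. Hence $d=O(T^{1/4})$, and the regret is $\Omega((T/\log T)^{5/8})$. ∎
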